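\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Standing Assumption}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\title{Equivalence of Incremental and Differential Lyapunov--Krasovskii Functionals on Convex Sets with Nonempty Interior: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Watanabe and Kawano on $C^2$ time-delay systems evolving in a convex set. The theorem relates the existence of incremental and differential Lyapunov--Krasovskii functionals with power-type bounds and an integral dissipation inequality. We first show that each functional exists exactly when the corresponding trajectories satisfy one norm estimate. The two estimates bound the Lipschitz constant and the derivative of the same map, so they are equivalent whenever the set has nonempty interior. The constants are preserved, and no continuity of the functionals is needed. If the interior is empty, a differential functional still yields an incremental one. In that case we prove the converse for variations parallel to the set, and show by an example that it is false for unrestricted variations.
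\end{abstract}

\section{Introduction}

A system is incrementally stable when its trajectories approach one another. This property can be certified by a Lyapunov function of two states~\cite{Angeli}, or by a Lyapunov function of one state and an infinitesimal variation, as in contraction analysis~\cite{LS,FS}. In the presence of delays, the state is a segment of the past trajectory, and both certificates become Lyapunov--Krasovskii functionals.

Watanabe and Kawano~\cite[Theorem III.6]{WK} state that a continuous differential functional yields an incremental one, and that an incremental functional yields a differential one. The aim of this paper is a simpler proof of this result.

\subsubsection*{Literature Review}
The proof in~\cite{WK} follows the delay-free work of Kawano and Besselink~\cite{KB} and transforms one functional into the other. In one direction, the differential functional is integrated along paths of initial data, and an infimum over paths is taken. The verification uses a lemma on path integrals, transport of paths by the flow, and Fubini's theorem. In the other direction, an upper limit of the rescaled incremental functional is minimized over a second family of paths, and Fatou's lemma is used.

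For delay-free systems, there is also a route through stability estimates. Fromion and Scorletti~\cite{FrS} relate incremental stability to stability of the linearizations by the mean value theorem in norm. Andrieu, Jayawardhana, and Praly~\cite{AJP} and Wu and Duan~\cite{WD} build differential Lyapunov functions from exponential estimates, under bounds on derivatives of the vector field. With delays, this route would first have to derive exponential decay from a dissipation rate involving only the current value of the solution (see~\cite{CKPW} for such results under growth conditions), and then prove a converse theorem.

Our proof combines two known ideas. One is the mean value argument, used as in~\cite{FrS}. The other is the available storage of Willems~\cite{Willems}, here with a terminal term. A supremum--integral formula of this kind also serves as a converse Lyapunov function for an equilibrium in~\cite{NI}. What we need of both ideas is proved below.

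\subsubsection*{Contribution}
We observe that the inequalities defining either functional single out a norm on trajectories,
\begin{align}\label{eq:N}
N_{t_0,t}(y):=\Bigl(k_1|y(t)|^p+k_3\int_{t_0}^t|y(\tau)|^p\,d\tau\Bigr)^{1/p}.
\end{align}
In this norm, an incremental functional exists if and only if the solution map has Lipschitz constant at most $k_2^{1/p}$. A differential functional exists if and only if the derivative of the solution map is bounded by $k_2^{1/p}$. One short argument proves both facts. The theorem then follows from the triangle inequality and a difference quotient. No optimization over paths, theorem of Fubini or Fatou, or stability theorem is needed.

For $C^2$ systems on a convex forward invariant set $\Omega$, the results are the following:
\begin{itemize}
\item every differential functional, continuous or not, yields an incremental one with the same constants;
\item the converse holds if $\Omega$ has nonempty interior, including at boundary points of $\Omega$;
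\item for arbitrary convex $\Omega$, the converse holds for variations parallel to $\Omega$. The statement in~\cite{WK} restricts neither the interior nor the variations, and we show that some such restriction is necessary.
\end{itemize}

\subsubsection*{Organization}
Section~\ref{sec:pre} fixes the setting and collects standard facts about variational systems. Section~\ref{sec:main} characterizes the two functionals and states the theorem, which is proved in the Appendix. Section~\ref{sec:ex} gives the counterexample, and Section~\ref{sec:con} contains closing remarks.

\subsubsection*{Notation}
Fix $r>0$ and a norm $|\cdot|$ on $\R^n$. For $A\subset\R^n$, let $X_A:=C([-r,0],A)$, with $\|\phi\|:=\max_{\theta\in[-r,0]}|\phi(\theta)|$. The history of a function $x$ at time $t$ is $x_t(\theta):=x(t+\theta)$, $\theta\in[-r,0]$. Fr\'echet differentiation with respect to the history is written $D_\phi$.

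\section{Preliminaries}\label{sec:pre}

\subsection{Solutions and Standing Assumption}
Let $U\subset\R^n$ be open, and let $\Omega\subset U$ be nonempty and convex. We study
\begin{align}\label{eq:sys}
\dot x(t)=f(t,x_t),\qquad x_{t_0}=\phi,
\end{align}
where $f:\R\times X_U\to\R^n$ is twice continuously Fr\'echet differentiable. The solution, denoted by $\chi(t_0,\phi)$, is unique, and its history $\chi_t(t_0,\phi)$ is continuous in $(t,\phi)$~\cite[Section 2.2]{HL}.

\begin{assumption}\label{asm}
For all $t_0\in\R$ and $\phi\in X_\Omega$, the solution $\chi(t_0,\phi)$ exists on $[t_0-r,\infty)$ and takes values in $\Omega$.
\end{assumption}

In~\cite{WK}, the solutions, $f$, and the first two derivatives of $f$ are also assumed to be bounded. We do not use these bounds.

\subsection{Variational Systems}
For $\phi\in X_\Omega$ and $\delta\phi\in X_{\R^n}$, the variational system is
\begin{align}\label{eq:var}
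\dot{\delta x}(t)=D_\phi f(t,\chi_t(t_0,\phi))\,\delta x_t,\qquad \delta x_{t_0}=\delta\phi.
\end{align}
This linear equation has continuous coefficients, so it has a unique solution $\delta\chi(t_0,\phi,\delta\phi)$ on $[t_0-r,\infty)$, which is linear in $\delta\phi$. It is classical that this solution is the derivative $D_\phi\chi(t_0,\phi)\delta\phi$ of the solution map~\cite[Theorem 2.4.1]{HL}. The paper~\cite{WK} quotes this fact and uses the latter notation. To be self-contained, we include the usual Gronwall proof of the form we need.

\begin{lemma}\label{lem:lin}
Fix $t\ge t_0$ and a closed line segment $S\subset X_\Omega$. There is $c\ge0$ such that, whenever $\phi,\phi+\psi\in S$,
\begin{align*}
\max_{[t_0,t]}\bigl|\chi(t_0,\phi+\psi)-\chi(t_0,\phi)-\delta\chi(t_0,\phi,\psi)\bigr|\le c\|\psi\|^2 .
\end{align*}
\end{lemma}

\begin{proof}
The points $(\tau,(1-s)\chi_\tau(t_0,\alpha)+s\chi_\tau(t_0,\beta))$ with $\tau\in[t_0,t]$, $s\in[0,1]$, and $\alpha,\beta\in S$ form a compact subset of $\R\times X_\Omega$. Let $L$ bound $D_\phi f$ and $D^2_\phi f$ there. Put $y:=\chi(t_0,\phi+\psi)-\chi(t_0,\phi)$ and $w:=y-\delta\chi(t_0,\phi,\psi)$. Then $y_{t_0}=\psi$, $w_{t_0}=0$, and Taylor's formula gives
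\begin{align*}
|\dot y(\tau)|\le L\|y_\tau\|,\qquad |\dot w(\tau)|\le L\|w_\tau\|+L\|y_\tau\|^2
\end{align*}
on $[t_0,t]$. Integrate and apply Gronwall's inequality. With $T:=t-t_0$, this gives first $\|y_\tau\|\le e^{LT}\|\psi\|$ and then $\|w_\tau\|\le LTe^{3LT}\|\psi\|^2$.
\end{proof}

In particular, let $\phi,\alpha,\beta\in X_\Omega$, and put $\alpha^s:=\phi+s(\alpha-\phi)$ and $\beta^s:=\phi+s(\beta-\phi)$. These lie in $X_\Omega$ for $s\in[0,1]$. Applying the lemma on the segments $[\phi,\alpha]$ and $[\phi,\beta]$ and subtracting, we obtain, uniformly on $[t_0,t]$,
\begin{align}\label{eq:quot}
\delta\chi(t_0,\phi,\alpha-\beta)=\lim_{s\to0^+}\frac{\chi(t_0,\alpha^s)-\chi(t_0,\beta^s)}{s}.
\end{align}

Let $E:=\operatorname{span}(\Omega-\Omega)$ be the space of directions parallel to $\Omega$. Thus $E=\R^n$ exactly when $\Omega$ has nonempty interior. Every $\delta\phi\in X_E$ satisfies
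\begin{align}\label{eq:diff}
\varepsilon\,\delta\phi=\alpha-\beta\quad\text{for some }\varepsilon>0,\ \alpha,\beta\in X_\Omega .
\end{align}
Indeed, let $\beta$ be constant, equal to a relative interior point of $\Omega$, and take $\varepsilon$ small. The quotients in~\eqref{eq:quot} take values in $E$. Hence a solution of~\eqref{eq:var} that starts in $X_E$ stays in $E$.

\section{Lyapunov--Krasovskii Analysis}\label{sec:main}

\subsection{Incremental and Differential Functionals}
Fix $p\in[1,\infty)$ and $k_1,k_2,k_3>0$. All functionals in this section and in the Appendix have these same constants.

To treat the two notions of~\cite{WK} together, we attach to an initial time $t_0$ and a pair $z$ an output $y$ and an evolved pair $z(t)$. In the \emph{incremental case}, $z=(\phi,\phi')\in X_\Omega\times X_\Omega$ and
\begin{align*}
y&:=\chi(t_0,\phi)-\chi(t_0,\phi'),\\
z(t)&:=(\chi_t(t_0,\phi),\chi_t(t_0,\phi')).
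\end{align*}
In the \emph{differential case}, $z=(\phi,\delta\phi)\in X_\Omega\times X_{\R^n}$ and
\begin{align*}
y:=\delta\chi(t_0,\phi,\delta\phi),\qquad z(t):=(\chi_t(t_0,\phi),y_t).
\end{align*}
The initial history $y_{t_0}$ is $\phi-\phi'$ in the first case and $\delta\phi$ in the second.

\begin{definition}[{\cite{WK}}]\label{def}
A real-valued functional $V$ is an \emph{incremental} (respectively, \emph{differential}) \emph{Lyapunov--Krasovskii functional} if, in the corresponding case,
\begin{subequations}\label{eq:LK}
\begin{align}
&k_1|y(t_0)|^p\le V(t_0,z)\le k_2\|y_{t_0}\|^p,\label{eq:LKa}\\
&V(t,z(t))+k_3\int_{t_0}^t|y(\tau)|^p\,d\tau\le V(t_0,z)\label{eq:LKb}
\end{align}
\end{subequations}
for all $z$ and all real $t\ge t_0$.
\end{definition}

We speak of a differential functional \emph{along $\Omega$} when $z$ ranges only over $X_\Omega\times X_E$. This set is preserved by $z\mapsto z(t)$, as shown above. If $\Omega$ has nonempty interior, the qualification changes nothing.

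\subsection{Characterization by Trajectories}
The quantity $N_{t_0,t}$ in~\eqref{eq:N} is a norm on $C([t_0,t],\R^n)$: it is the $L^p$ norm for $k_3$ times Lebesgue measure plus a point mass $k_1$ at $t$. It satisfies
\begin{align}\label{eq:dom}
N_{t_0,t}(y)\le\bigl(k_1+k_3(t-t_0)\bigr)^{1/p}\max_{[t_0,t]}|y| .
\end{align}
The next proposition removes the functionals from the problem.

\begin{proposition}\label{prop}
In each case (incremental, differential, or differential along $\Omega$), a functional satisfying~\eqref{eq:LK} exists if and only if
\begin{align}\label{eq:test}
N_{t_0,t}(y)\le k_2^{1/p}\|y_{t_0}\|\quad\text{for all $z$ and all $t\ge t_0$}.
\end{align}
\end{proposition}

\begin{proof}
Let $V$ satisfy~\eqref{eq:LK}. The lower bound at $(t,z(t))$, the dissipation inequality, and the upper bound at $(t_0,z)$ give, in turn,
\begin{align*}
N_{t_0,t}(y)^p&\le V(t,z(t))+k_3\int_{t_0}^t|y(\tau)|^p\,d\tau\\
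&\le V(t_0,z)\le k_2\|y_{t_0}\|^p .
\end{align*}

Conversely, assume~\eqref{eq:test} and define
\begin{align}\label{eq:V}
V(t_0,z):=\sup_{T\ge t_0}N_{t_0,T}(y)^p .
\end{align}
The choice $T=t_0$ gives the lower bound in~\eqref{eq:LKa}, and~\eqref{eq:test} gives the upper bound. By uniqueness of solutions, the output attached to $(t,z(t))$ coincides with $y$ on $[t,\infty)$. Therefore
\begin{align*}
V(t,z(t))+k_3\int_{t_0}^t|y(\tau)|^p\,d\tau&=\sup_{T\ge t}N_{t_0,T}(y)^p\\
&\le V(t_0,z),
\end{align*}
which is~\eqref{eq:LKb}.
\end{proof}

\subsection{Equivalence of the Two Functionals}
In the incremental case, \eqref{eq:test} is a Lipschitz bound on the map $\phi\mapsto\chi(t_0,\phi)$. In the differential case, it is a bound on the derivative of that map. Comparing the two on the convex set $X_\Omega$ gives the main result.

\begin{theorem}\label{thm}
Let $f$ be of class $C^2$, let $\Omega$ be nonempty and convex, and let Standing Assumption~\ref{asm} hold. The following implications hold for~\eqref{eq:sys}, with $p,k_1,k_2,k_3$ unchanged.
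\begin{enumerate}
\item[(i)] If there is a differential Lyapunov--Krasovskii functional, or merely one along $\Omega$, then there is an incremental one.
\item[(ii)] If there is an incremental Lyapunov--Krasovskii functional, then there is a differential one along $\Omega$. In particular, if $\Omega$ has nonempty interior, there is a differential one on all of $\R\times X_\Omega\times X_{\R^n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

Item (i) contains the first assertion of~\cite[Theorem III.6]{WK}, without its continuity hypothesis. Item (ii) is the second assertion whenever $\Omega$ has nonempty interior. For sets with empty interior, that assertion is false in general, as Section~\ref{sec:ex} shows, and item (ii) is a corrected form.

No case covered by the argument of~\cite{WK} is lost. That argument takes an infimum over $C^1$ paths in $X_\Omega$ leaving $\phi$ with velocity $\delta\phi$. No such path exists if $\phi(0)$ is a boundary point of $\Omega$ and $\delta\phi(0)$ points to the outer side of a supporting hyperplane. So the infimum is finite for all $(\phi,\delta\phi)$ only when $\Omega$ is open. Formula~\eqref{eq:quot} avoids this obstacle by moving both initial data.

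The functionals produced by the two proofs may differ. Those of~\cite{WK} are expressed through the given functional, which is useful when it is known in closed form. Formula~\eqref{eq:V} is expressed through solutions. By the first half of the proof of Proposition~\ref{prop}, it is the smallest functional with the given constants. Neither theorem asserts that the resulting functional is continuous.

\section{Example}\label{sec:ex}
We show that the interior condition in Theorem~\ref{thm}(ii) cannot be dropped. Take $U=\R^2$, $\Omega=[-1,1]\times\{0\}$, and
\begin{align*}
\dot x_1(t)=-\sin x_1(t),\qquad \dot x_2(t)=\sin x_2(t-r).
\end{align*}
The right-hand side and its derivatives are bounded, and $\Omega$ is convex, compact, and forward invariant. Thus all hypotheses of~\cite{WK} hold.

The difference $y$ of two solutions in $\Omega$ satisfies $\dot y=-a(t)y$, where
\begin{align*}
a(t)=\int_0^1\cos\bigl(sx_1(t)+(1-s)x_1'(t)\bigr)\,ds\ge\cos1>0 .
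\end{align*}
Hence $\frac{d}{dt}|y|^p\le-(p\cos1)|y|^p$, and $V(t,\phi,\phi')=|\phi(0)-\phi'(0)|^p$ is an incremental functional with $k_1=k_2=1$ and $k_3=p\cos1$.

Along any solution in $\Omega$, however, $\dot{\delta x}_2(t)=\delta x_2(t-r)$. For $\delta\phi\equiv(0,1)$, the method of steps gives $\delta x_2\ge1$, and so $\delta x_2(t)\ge1+t-t_0$ for $t\ge t_0$. This violates~\eqref{eq:test} for every choice of constants. Therefore no differential functional exists on $\R\times X_\Omega\times X_{\R^2}$.

\section{Conclusion}\label{sec:con}
We have shown that, for $C^2$ time-delay systems on a convex forward invariant set, each of the two Lyapunov--Krasovskii conditions amounts to a bound on the solution map in the norm~\eqref{eq:N}. On sets with nonempty interior, their equivalence is thus the equality between the Lipschitz constant of a map and the supremum of the norm of its derivative. On other convex sets, the same holds for variations parallel to the set. The argument uses the homogeneity of the bounds in~\eqref{eq:LK}, and does not address the extension to class $\mathcal K_\infty$ bounds raised in~\cite{WK}.

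\appendix[Proof of Theorem~\ref{thm}]
Fix $t\ge t_0$, omit $t_0$ from the arguments of $\chi$ and $\delta\chi$, and write $N:=N_{t_0,t}$ and $\kappa:=k_2^{1/p}$. A differential functional restricts to one along $\Omega$. So, by Proposition~\ref{prop}, it suffices to prove that
\begin{align}\label{eq:I}
N\bigl(\chi(\phi)-\chi(\phi')\bigr)\le\kappa\|\phi-\phi'\|\quad\forall\,\phi,\phi'\in X_\Omega
\end{align}
is equivalent to
\begin{align}\label{eq:D}
N\bigl(\delta\chi(\phi,\delta\phi)\bigr)\le\kappa\|\delta\phi\|\quad\forall\,\phi\in X_\Omega,\ \delta\phi\in X_E .
\end{align}

(Differential $\Rightarrow$ Incremental)
Divide the segment from $\phi$ to $\phi'$ into $m$ equal steps $\psi:=(\phi'-\phi)/m\in X_E$. By Lemma~\ref{lem:lin}, \eqref{eq:dom}, and~\eqref{eq:D}, the increment of $\chi$ over each step has $N$-norm at most $\kappa\|\psi\|+c'\|\psi\|^2$, where $c'$ depends neither on $m$ nor on the step. The triangle inequality gives
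\begin{align*}
N\bigl(\chi(\phi)-\chi(\phi')\bigr)\le\kappa\|\phi-\phi'\|+\frac{c'}{m}\|\phi-\phi'\|^2 .
\end{align*}
Letting $m\to\infty$ proves~\eqref{eq:I}.

(Incremental $\Rightarrow$ Differential)
By~\eqref{eq:diff} and homogeneity, we may assume that $\delta\phi=\alpha-\beta$ with $\alpha,\beta\in X_\Omega$. Then $\alpha^s-\beta^s=s\,\delta\phi$, so by~\eqref{eq:I} every quotient in~\eqref{eq:quot} has $N$-norm at most $\kappa\|\delta\phi\|$. By~\eqref{eq:dom}, their uniform limit $\delta\chi(\phi,\delta\phi)$ obeys the same bound. This proves~\eqref{eq:D}. \hfill$\square$

\end{document}
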